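# A Short Proof of Near-Optimal Quantum Coreset Construction for Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Xue, Chen, Li and Jiang (2023) showed that a quantum algorithm can find an $\varepsilon$-coreset for $k$-median or $k$-means on $n$ points of $\mathbb R^d$ with $\tilde O(\sqrt{nk}\,d^{3/2}/\varepsilon)$ queries, and they extended this to $(k,z)$-clustering. We give a short proof of their theorem. Our algorithm is a single loop, which draws a uniform sample and removes the points that the sample represents well. It needs no bicriteria solution, rings, groups, importance sampling or multidimensional quantum counting. The proof uses only Grover search, quantum counting, Chernoff–Hoeffding bounds and the volume bound for nets. We also show that the dependence of our coreset size on $z$ is optimal up to a factor $2^{O(z)}$.

## 1 Introduction

In $(k,z)$-clustering, the input is a set $D$ of $n$ points in $\mathbb R^d$, and one seeks a set $C$ of $k$ centers that minimizes
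$$\operatorname{cost}(D,C):=\sum_{x\in D}\operatorname{dist}(x,C)^z,\qquad \operatorname{dist}(x,C):=\min_{c\in C}\|x-c\|_2 .$$
The cases $z=1$ and $z=2$ are $k$-median and $k$-means. One point can dominate the cost, so a classical algorithm must read $\Omega(n)$ points. Quantum search can find such a point with $O(\sqrt n)$ queries.

**Coresets.** An $\varepsilon$-coreset is a weighted set whose cost agrees with that of $D$, for every $C$, up to a factor $1\pm\varepsilon$. Xue et al. (2023) constructed coresets with a number of quantum queries that scales as $\sqrt{nk}$, and proved that this scaling is optimal. Their construction joins quantum versions of the algorithms of Thorup (2005) and Cohen-Addad, Saulpic and Schwiegelshohn (2021). It inherits the analysis of both, and it needs a new quantum algorithm for estimating many sums at once.

**Contributions.** We give a simpler proof of their main theorem, the upper bound.

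**Theorem 1.1** (Informal version of Theorem 3.1). *For $k$-median and $k$-means, a quantum algorithm finds an $\varepsilon$-coreset of size $\tilde O(kd/\varepsilon^2)$ with probability at least $2/3$. It makes $\tilde O(\sqrt{nk}\,d^{3/2}/\varepsilon)$ queries and takes $\operatorname{poly}(kd\log n/\varepsilon)$ additional time.*

The proof covers all real $z\ge1$, and it does not need their assumption that the aspect ratio of $D$ is polynomial. Table 1 compares the two proofs.

*Table 1: What each proof requires.*

| Task | Xue et al. (2023) | This paper |
|---|---|---|
| Comparison with the optimum | Bicriteria solution and a charging argument | Pigeonhole bound on one radius per round |
| Assigning points | Indyk–Motwani search, correct on all points | One hash table, allowed to miss points |
| Decomposition | Clusters, rings and groups of three kinds | The heavy classes of each round |
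| Statistics | Multidimensional quantum summation | One count per round |
| Sampling | Two importance distributions | Uniform |
| Error analysis | Cases by kind of group and range of cost | One truncation, Hoeffding's inequality and a net |

**Techniques.** Let $R$ be the set of points not yet represented. We draw $\tilde O(k)$ points from $R$ and let $r$ be the median of their nearest-neighbor distances. The pigeonhole principle gives $|R|r^z\le2^{O(z)}\mathrm{OPT}$. By symmetry, a constant fraction of $R$ is expected to lie within $r$ of these points, and a hash table sorts most of that fraction into classes of diameter $O(r)$.

We then draw a larger uniform sample and call a class *heavy* if the sample hits it often. The samples in heavy classes enter the coreset, and the heavy classes leave $R$. After $O(\log n)$ rounds nothing is left.

The saving comes from letting every difficult point wait for a later round. This applies to outliers, to points of small classes, and to points missed by the hash table. The classes that we do handle are so large that the sample itself measures their sizes. Hence we never estimate the size or cost of a cluster separately.

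**Related work.** Repeatedly removing the points near a uniform sample is the successive sampling of Mettu and Plaxton (2004) and Thorup (2005). Xue et al. use it for their bicriteria solution, and we borrow their way of representing $R$ implicitly by stored search structures. Peeling has been used to bound sensitivities (Feldman and Schulman, 2012; Varadarajan and Xiao, 2012), and heavy cells appear in the coresets of Frahling and Sohler (2005). Our hash table follows Kushilevitz, Ostrovsky and Rabani (2000). Its bits are parities of the hash of Datar et al. (2004), as in Boufounos (2012). The rank argument in Lemma 3.4 is the usual one from conformal prediction.

Chen (2009) analyzed uniform samples from sets of small diameter with Hoeffding's inequality and a net. Treating all clusters together gives size nearly linear in $k$ (Feldman and Langberg, 2011; Cohen-Addad et al., 2021), and our cutoff at $z/\varepsilon$ times the diameter comes from the latter paper. The arguments closest to Section 4 are those of Prabhu et al. (2026) and Hu et al. (2026), who also apply Hoeffding's inequality across independently sampled pieces. Their algorithms are classical and start from an approximate solution with exact masses and costs, which our loop avoids computing. Song, Woodruff and Zhang (2025) give a general framework for quantum sensitivity sampling, whose running time for clustering has a higher power of $k$.

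**Open questions.**

- Our hash table has size polynomial in $k$, with a large exponent. Is near-linear space enough?
- Euclidean geometry enters only through the hash table and the net. Which other metrics admit both?

## 2 Preliminaries

### 2.1 Notations

Write $[n]=\{1,\dots,n\}$ and $D=\{x_1,\dots,x_n\}$. We identify subsets of $D$ with sets of indices. A *solution* is a nonempty set of at most $k$ points of $\mathbb R^d$, and $\mathrm{OPT}$ is the least cost of a solution on $D$. The notation $\tilde O$ hides a fixed power of $\log(nkd/\varepsilon)$. No hidden constant or exponent depends on $z$.

**Definition 2.1** (Coreset). For a finite $S\subset\mathbb R^d$ with positive weights $w$, let $\operatorname{cost}(S,C)=\sum_{x\in S}w(x)\operatorname{dist}(x,C)^z$. We call $S$ an *$\varepsilon$-coreset* if $\operatorname{cost}(S,C)\in(1\pm\varepsilon)\operatorname{cost}(D,C)$ for every solution $C$.

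We use three textbook facts.

- *Hoeffding's inequality.* If $X$ is a sum of independent variables lying in intervals of lengths $l_j$, then each of $\Pr[X\ge\mathbb EX+b]$ and $\Pr[X\le\mathbb EX-b]$ is at most $\exp(-2b^2/\sum_jl_j^2)$ for $b>0$.
- *Chernoff's bound.* If $X$ is binomial, $b\ge\mathbb EX$ and $0<\varepsilon\le1$, then $\Pr[|X-\mathbb EX|>\varepsilon b]\le2e^{-\varepsilon^2b/3}$.
- *Nets.* A ball of radius $b$ in $\mathbb R^d$ has an $\eta$-net of at most $(1+2b/\eta)^d$ points.

### 2.2 Basics of Quantum Computing

The model is that of Xue et al. The input is an oracle $O_D:|i\rangle|0\rangle\mapsto|i\rangle|x_i\rangle$, which may also be inverted. The algorithm has a QRAM, a memory that is written classically and read in superposition. Like them, we ignore finite precision and count arithmetic operations at unit cost.

The gates of the quantum subroutines are charged to the QRAM queries, and we check that they obey the same bound. All other work is *additional processing time*.

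### 2.3 Quantum Speedup

**Lemma 2.2** (Boyer et al., 1998; Brassard et al., 2002). *Let $R\subseteq[n]$ be given by a quantum membership test, and let $\varepsilon,\delta\in(0,1/2)$.*

1. *(Sampling.) If $R\ne\emptyset$, a uniform element of $R$ can be drawn with $O(\sqrt{n/|R|})$ tests in expectation.*
2. *(Counting.) With probability $1-\delta$, a number $\tilde N\in(1\pm\varepsilon)|R|$ can be found with $O(\sqrt n\,\varepsilon^{-1}\log(1/\delta))$ tests.*
3. *(Listing.) Given $s\ge\max(1,|R|)$, all of $R$ can be found with probability $1-\delta$ using $O(\sqrt{ns}\log(1/\delta))$ tests.*

*Each procedure uses $\tilde O(1)$ further gates and memory lookups per test.*

Part 1 is Grover search with an unknown number of marked items. Part 2 is amplitude estimation followed by a median. Part 3 is repeated search among the items not yet found.

## 3 Coreset Construction

This section proves the main theorem. It uses one concentration bound, which is proved in Section 4.

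**Theorem 3.1.** *Let $z\ge1$, $k\ge1$ and $\varepsilon\in(0,1)$, and put $\Lambda=\max\{\varepsilon^{-2},(z/\varepsilon)^z\}$. With probability at least $2/3$, a quantum algorithm returns an $\varepsilon$-coreset $S\subseteq D$ for $(k,z)$-clustering of size $\tilde O(2^{O(z)}kd\Lambda)$. It uses*

- *$\tilde O(2^{O(z)}\sqrt{nkd\Lambda})$ queries to $O_D$,*
- *$\tilde O(2^{O(z)}\sqrt{nk\Lambda}\,d^{3/2})$ queries to QRAM,*
- *$\operatorname{poly}(kd\Lambda\log n)$ additional processing time.*

**Remark 3.2.** For every fixed $z$ we have $\Lambda=\Theta(\max\{\varepsilon^{-2},\varepsilon^{-z}\})$, so these are exactly the bounds of Theorem 3.1 of Xue et al. For growing $z$, their statement omits the factor $z^z$ in $\Lambda$, although a factor $2^{O(z\log z)}$ occurs in their proof (Appendix B.2 there). Section 5 shows that the size bound is false without this factor.

We first need a fast way to assign a point to a nearby center. It only has to work at one scale and with constant probability.

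**Lemma 3.3** (Near-neighbor table). *Given $r\ge0$ and $a_1,\dots,a_m\in\mathbb R^d$ with $m\ge2$, one can build in time $\operatorname{poly}(md)$ a random map $\tau:\mathbb R^d\to[m]\cup\{\bot\}$ such that:*

1. *if $\tau(x)=i\in[m]$, then $\|x-a_i\|\le10r$;*
2. *for each fixed $x$ within $r$ of some $a_j$, we have $\Pr[\tau(x)\ne\bot]\ge3/4$;*
3. *once built, $\tau$ is evaluated deterministically with $O(d\log m)$ lookups and operations.*

*Proof.* If $r=0$, use binary search among the lexicographically sorted $a_i$. Otherwise rescale so that $r=0.1$. For a standard Gaussian vector $g$ and an independent uniform $\xi\in[0,1]$, let
$$h(x)=\lfloor\langle g,x\rangle+\xi\rfloor\bmod2 .$$
Given $g$, the probability that $h(x)\ne h(y)$ is the distance from $s=\langle g,x-y\rangle$ to the nearest even integer. This distance lies between $(1-\cos\pi s)/\pi$ and $|s|$. Since $s$ is a centered Gaussian with standard deviation $\sigma=\|x-y\|$,
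$$\frac{1-e^{-\pi^2\sigma^2/2}}{\pi}\le\Pr[h(x)\ne h(y)]\le\sigma .$$
So the probability is at most $0.1$ when $\sigma\le0.1$, and at least $0.3$ when $\sigma>1$.

Let $H(x)\in\{0,1\}^\ell$ consist of $\ell=\lceil50\ln(4m)\rceil$ independent such bits. For each of the $2^\ell=\operatorname{poly}(m)$ strings, store an index $i$ for which $H(a_i)$ is closest to it in Hamming distance. To evaluate $\tau(x)$, read the index $i$ stored at $H(x)$. Return $i$ if $\|x-a_i\|\le1$, and $\bot$ otherwise. Properties 1 and 3 follow.

Suppose $\|x-a_j\|\le0.1$. By Hoeffding's inequality, with probability at least $1-me^{-\ell/50}\ge3/4$, the string $H(x)$ differs from $H(a_j)$ in fewer than $0.2\ell$ places, and from every $H(a_i)$ with $\|x-a_i\|>1$ in more than $0.2\ell$ places. In that case $\tau(x)\ne\bot$. ∎

We call $\tau(x)$ the *label* of $x$, and say that $x$ is *labeled* if $\tau(x)\ne\bot$.

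### 3.1 Labeling a Constant Fraction

**Lemma 3.4.** *Let $\emptyset\ne R\subseteq D$, $\delta\in(0,1)$ and $m=4k+32\lceil\ln(1/\delta)\rceil$. Draw $a_1,\dots,a_m$ independently and uniformly from $R$. Let $r$ be the $(m/2)$-th smallest of the numbers $\nu_i=\min_{j\ne i}\|a_i-a_j\|$, and build $\tau$ by Lemma 3.3. Then:*

1. *$|R|\,r^z\le8\cdot2^z\,\mathrm{OPT}$ with probability at least $1-\delta$;*
2. *the expected number of labeled points of $R$ is at least $|R|/3$.*

*Proof.* (1) Fix an optimal solution, and call a point *close* if it is within $r_*=(8\,\mathrm{OPT}/|R|)^{1/z}$ of that solution. By Markov's inequality, at least $7/8$ of $R$ is close. By Hoeffding's inequality, at least $3m/4$ of the $a_i$ are close, except with probability $e^{-m/32}\le\delta$. Assign each close $a_i$ to a nearest optimal center. At most $k\le m/4$ of them are alone at their center, and all the others have $\nu_i\le2r_*$. Hence $r\le2r_*$.

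(2) Draw one more uniform point $a_0$ from $R$. For $0\le i\le m$, let $\nu_i'$ be the nearest-neighbor distance of $a_i$ in the list $a_0,\dots,a_m$. Call $i$ *low* if fewer than $m/2$ indices $j$ have $\nu_j'<\nu_i'$. At least $m/2$ of the $m+1$ indices are low, so by symmetry $0$ is low with probability at least $\frac{m}{2(m+1)}\ge\frac49$.

At least $m/2$ indices $i\ge1$ satisfy $\nu_i'\le\nu_i\le r$. So if $0$ is low, then $\nu_0'\le r$, which means that $a_0$ is within $r$ of some $a_j$ with $j\ge1$. By Lemma 3.3, $a_0$ is labeled with probability at least $\frac49\cdot\frac34=\frac13$. ∎

### 3.2 Sampling and Peeling

It suffices to construct an $18\varepsilon$-coreset for $\varepsilon\le1/20$, because dividing $\varepsilon$ by $20$ multiplies $\Lambda$ by $2^{O(z)}$. Set
$$J=\lceil6\ln(20n)\rceil,\qquad\delta=\frac1{100J},\qquad\gamma=\frac1{8\cdot40^zJ},\qquad T=\frac z\varepsilon .$$
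Take $m$ as in Lemma 3.4, and let
$$t=\Big\lceil2^z\gamma^{-2}\,T^{\max(2,z)}\,md\,\ln\frac{8mT^{z+1}}{\gamma\delta}\Big\rceil=\tilde O(2^{O(z)}kd\Lambda).\tag{1}$$

> **Algorithm 1: Coreset Construction**
>
> Start with $R=D$ and $S=\emptyset$. Perform the following round $J$ times, then return $S$.
>
> 1. Compute $\tilde N\in(1\pm\varepsilon)|R|$ by quantum counting.
> 2. If $\tilde N\le t$, list $R$ using the bound $s=2t$, move its points to $S$ with weight $1$, and return $S$.
> 3. Draw $a_1,\dots,a_m$ from $R$, and build $r$ and $\tau$ as in Lemma 3.4.
> 4. Draw $y_1,\dots,y_t$ independently and uniformly from $R$. Call $i\in[m]$ *heavy* if at least $\theta=t/(16m)$ of them have label $i$.
> 5. Add each $y_j$ with a heavy label to $S$, with weight $\tilde N/t$. Repeated points accumulate weight.
> 6. Remove from $R$ all points with a heavy label. This is done implicitly, by storing $\tau$ and the heavy labels in QRAM.

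**Lemma 3.5** (One round). *Fix $R$ and $\tilde N\in(1\pm\varepsilon)|R|$ with $\tilde N>t$. Let $Q$ be the weighted set added in Step 5 and $P$ the set removed in Step 6. Then $\mathbb E|P|\ge|R|/6$. Moreover, with probability at least $1-3\delta$, every solution $C$ satisfies*
$$|\operatorname{cost}(Q,C)-\operatorname{cost}(P,C)|\le10\varepsilon\operatorname{cost}(P,C)+\frac{8\varepsilon}{J}\,\mathrm{OPT}.\tag{2}$$

*Proof.* Fix the outcome of Step 3. The classes $P_i=\{x\in R:\tau(x)=i\}$ have diameter at most $20r$. The number $t_i$ of samples in $P_i$ is binomial with mean $\mu_i=t|P_i|/|R|$. By Chernoff's bound and (1),
$$|t_i-\mu_i|\le\varepsilon(\mu_i+\theta)\quad\text{for all }i\in[m],\tag{3}$$
except with probability $2me^{-\varepsilon^2t/(48m)}\le\delta$.

*Progress.* If (3) holds and $i$ is not heavy, then $\mu_i\le\frac{1+\varepsilon}{1-\varepsilon}\theta\le2\theta$, so $|P_i|\le|R|/(8m)$. Thus at most $|R|/8$ labeled points stay in $R$. Averaging over Step 3 and using Lemma 3.4(2),
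$$\mathbb E|P|\ge\Big(\frac13-\frac18-\delta\Big)|R|\ge\frac{|R|}6 .$$

*Accuracy.* Condition also on the values $\tau(y_1),\dots,\tau(y_t)$. Except with probability $2\delta$, both (3) and the bound of Lemma 3.4(1) hold, and we assume that they do. The heavy labels and the set $P$ are now fixed. The samples remain independent, and each is uniform in its own class.

Let $X_C$ be the sum of $\operatorname{dist}(y_j,C)^z$ over the samples with heavy labels, so that $\operatorname{cost}(Q,C)=\frac{\tilde N}tX_C$. For heavy $i$, (3) gives $|t_i-\mu_i|\le\varepsilon(\mu_i+t_i)$, so $t_i/\mu_i$ lies between $\frac{1-\varepsilon}{1+\varepsilon}$ and $\frac{1+\varepsilon}{1-\varepsilon}$. The conditional mean of $X_C$ therefore satisfies
$$\frac{\tilde N}t\,\mathbb EX_C=\sum_{i\text{ heavy}}\frac{\tilde N}{|R|}\cdot\frac{t_i}{\mu_i}\operatorname{cost}(P_i,C)\in(1\pm4\varepsilon)\operatorname{cost}(P,C).$$
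Apply Theorem 4.1 with $\rho=20r$, which (1) permits. Except with probability $\delta$, every solution $C$ then satisfies
$$|\operatorname{cost}(Q,C)-\operatorname{cost}(P,C)|\le4\varepsilon\operatorname{cost}(P,C)+4\varepsilon\Big((1+4\varepsilon)\operatorname{cost}(P,C)+\gamma\tilde N(20r)^z\Big).$$
Finally, $\tilde N\le2|R|$ and Lemma 3.4(1) give $\gamma\tilde N(20r)^z\le2\,\mathrm{OPT}/J$. This proves (2). ∎

*Proof of Theorem 3.1.* We analyze Algorithm 1 as if counting and listing never failed. This changes the probability of any event by at most $2J\delta$.

*Correctness.* By Lemma 3.5, the expected size of $R$ at the end is at most $n(5/6)^J\le1/20$. So, except with probability $1/20+3J\delta$, the set $R$ ends up empty and (2) holds in every round that reaches Step 3. The removed sets and the listed set then partition $D$, and the listed set is represented exactly. Summing (2) over the rounds gives, for every solution $C$,
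$$|\operatorname{cost}(S,C)-\operatorname{cost}(D,C)|\le10\varepsilon\operatorname{cost}(D,C)+8\varepsilon\,\mathrm{OPT}\le18\varepsilon\operatorname{cost}(D,C).$$
Each round adds at most $2t$ points, so $|S|\le2Jt$.

*Complexity.* A point belongs to $R$ exactly when no earlier round gave it a heavy label. To test this reversibly, read the point, evaluate at most $J$ stored maps, and uncompute. One test takes two queries to $O_D$ and $O(Jd\log m)=\tilde O(d)$ QRAM queries and operations.

By Lemma 2.2, Steps 1 and 2 take $\tilde O(\sqrt{nt})$ tests, since $t\ge\varepsilon^{-2}$. If Step 3 is reached, then $|R|\ge t/2$. The $m+t\le2t$ samples then take $O(t\sqrt{n/t})=O(\sqrt{nt})$ tests in expectation. Reading the sampled or listed points takes $O(\min(n,t))=O(\sqrt{nt})$ more queries.

We abort if the total number of tests exceeds ten times this bound on its expectation, which happens with probability at most $1/10$. The algorithm thus uses $\tilde O(\sqrt{nt})$ queries to $O_D$ and $\tilde O(d\sqrt{nt})$ QRAM queries and gates. The classical work takes time $J\cdot\operatorname{poly}(mdt)$. By (1), these are the stated bounds. The total failure probability is at most $5J\delta+1/20+1/10=1/5$. ∎

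## 4 Sampling from Sets of Small Diameter

It remains to prove the bound used in Lemma 3.5. It concerns independent points that are each confined to a small set. The sets themselves may be arbitrarily far apart.

**Theorem 4.1.** *Let $\varepsilon,\gamma,\delta\in(0,1/2]$. Put $T=z/\varepsilon$, $K=2^zT^{\max(2,z)}$ and $B=8mT^{z+1}/\gamma$, and let $t\ge K\gamma^{-2}kd\ln(B/\delta)$. Let $P_1,\dots,P_m\subset\mathbb R^d$ be finite sets of diameter at most $\rho$. Let $(Y_j)$ be at most $t$ independent random points, each supported in one of these sets, and put $X_C=\sum_j\operatorname{dist}(Y_j,C)^z$. With probability at least $1-\delta$, every solution $C$ satisfies*
$$|X_C-\mathbb EX_C|\le4\varepsilon\,(\mathbb EX_C+\gamma t\rho^z).$$

*Proof.* The case $\rho=0$ is trivial, so rescale to $\rho=1$. Define the truncated distance and cost
$$u_C(x)=\min\{\operatorname{dist}(x,C),T\},\qquad U_C=\sum_ju_C(Y_j)^z,$$
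with $u_\emptyset=T$. Both $\operatorname{dist}(\cdot,C)$ and $u_C$ vary by at most $1$ on each $P_i$.

*Truncation.* The $j$-th term of $X_C-U_C$ is $\max\{\operatorname{dist}(Y_j,C)^z-T^z,0\}$. Let $M$ be the largest possible value of $\operatorname{dist}(Y_j,C)$. If $M\le T$, the term vanishes. Otherwise Bernoulli's inequality gives
$$M^z\ge\operatorname{dist}(Y_j,C)^z\ge(M-1)^z\ge(1-z/M)M^z\ge(1-\varepsilon)M^z,$$
so the term varies by at most $\varepsilon M^z\le2\varepsilon\,\mathbb E\operatorname{dist}(Y_j,C)^z$. Hence, for every outcome and every solution $C$,
$$|X_C-\mathbb EX_C|\le|U_C-\mathbb EU_C|+2\varepsilon\,\mathbb EX_C.\tag{4}$$

*One set of centers.* Fix $C$, possibly empty, and let $M_j\le T$ be the largest possible value of $u_C(Y_j)$. Then $u_C(Y_j)^z$ lies in an interval of length $l_j=zM_j^{z-1}$. Since $M_j\le1+u_C(Y_j)$ always, convexity gives $M_j^z\le2^{z-1}(1+\mathbb Eu_C(Y_j)^z)$. Also, $M_j^{2z-2}$ is at most $1+M_j^z$ if $z\le2$, and at most $T^{z-2}M_j^z$ if $z\ge2$. Using $z=\varepsilon T$, we get
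$$l_j^2\le z^2T^{\max(0,z-2)}(1+M_j^z)\le\varepsilon^2K\big(1+\mathbb Eu_C(Y_j)^z\big).$$
Thus $\sum_jl_j^2\le\varepsilon^2K(t+\mathbb EU_C)$. By Hoeffding's inequality,
$$|U_C-\mathbb EU_C|\le\gamma\varepsilon\,(t+\mathbb EU_C),\tag{5}$$
except with probability $2e^{-2\gamma^2t/K}\le2(\delta/B)^{2kd}$.

*All sets of centers.* For each nonempty $P_i$, take the ball of radius $T+1$ around one of its points. Let $\mathcal N$ be the union of $\eta$-nets of these balls, where $\eta=\gamma T^{-z}$. Since $T\ge2$, we have $|\mathcal N|\le m(4T^{z+1}/\gamma)^d$. So $\mathcal N$ has at most $(|\mathcal N|+1)^k\le B^{kd}$ subsets of size at most $k$. With probability at least $1-\delta$, (5) holds for all of them.

Now let $C$ be any solution. A center outside all the balls is farther than $T$ from every $P_i$, so deleting it does not change $u_C$ on $\bigcup_iP_i$. Delete these centers, and move each remaining center to a net point within distance $\eta$. The resulting $C'\subseteq\mathcal N$ satisfies
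$$|u_C^z-u_{C'}^z|\le zT^{z-1}\eta=\gamma\varepsilon\quad\text{on }\textstyle\bigcup_iP_i .$$
Hence $|U_C-U_{C'}|\le\gamma\varepsilon t$ for every outcome. Applying (5) to $C'$ gives
$$|U_C-\mathbb EU_C|\le2\gamma\varepsilon t+\gamma\varepsilon\,(t+\mathbb EU_C+\gamma\varepsilon t)\le\varepsilon\,\mathbb EX_C+4\gamma\varepsilon t .$$
Together with (4), this proves the theorem. ∎

## 5 Lower Bound

The proof of Theorem 3.1 is now complete. This section only justifies Remark 3.2. Huang, Li and Wu (2024) and Hu et al. (2026) prove coreset lower bounds for fixed $z$ using far-apart copies of a spherical configuration. A simple instance of this type also determines the growth in $z$.

**Theorem 5.1.** *Let $z\ge1$, $0<\varepsilon\le1/64$, $M=\lceil(z/(32\varepsilon))^z\rceil$ and $k=4M$. There is a set $D$ of $n=M^2$ points, of dimension $O(\log n)$ and aspect ratio $O(n)$, such that every $\varepsilon$-coreset for $(k,z)$-clustering has more than*
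$$\frac n2\ \ge\ \frac k8\Big(\frac z{32\varepsilon}\Big)^z$$
*points. This holds even if the coreset may use points outside $D$.*

The proof is in Appendix A. Take $\varepsilon=2^{-cz}$ for any constant $c>0$ and let $z$ grow. Then $d$ and $\log(nkd/\varepsilon)$ are polynomial in $z$, so $\tilde O(2^{O(z)}kd\,\varepsilon^{-z})$ equals $2^{O(z)}k\varepsilon^{-z}$. This is eventually smaller than the lower bound. Hence the factor $z^z$ in the size bound of Theorem 3.1 is necessary, up to $2^{O(z)}$.

## Appendix A: Proof of the Lower Bound

*Proof of Theorem 5.1.* Put $\lambda=z/(32\varepsilon)\ge2$ and $L=\lambda+1$. Let $V$ be a set of $M$ unit vectors with pairwise inner products at most $1/2$. By Hoeffding's inequality, normalized random sign vectors in dimension $\lceil16\ln M\rceil$ have this property with positive probability. Let
$$D=\{(4Lj,\,v):j\in[M],\ v\in V\}.$$
All pairwise distances lie between $1$ and $4LM=O(n)$.

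Suppose that $S$ is an $\varepsilon$-coreset with $|S|\le M^2/2$. The $j$-th *slab* consists of the points whose first coordinate is within $L$ of $4Lj$. The slabs are disjoint, so some slab $i$ contains at most $M/2$ points of $S$. Let $C$ consist of the following $4M-1$ centers:

- the points $(4Lj,0)$ for $j\ne i$;
- the *probes* $(4Li,Lv)$ for $v\in V$;
- the *guards* $(4Li\pm2L,Lv)$ for $v\in V$.

Data points in slab $i$ are within $\lambda$ of $C$, and all others are within $1$. Hence
$$0<\operatorname{cost}(D,C)\le M\lambda^z+M(M-1)\le2M\lambda^z .$$

Assign each point of $S$ to one nearest center. For a point outside slab $i$, every probe is strictly farther than one of the two guards with the same $v$. So at least $M/2$ probes receive no point of $S$. Deleting them gives a solution $C'$ with $\operatorname{cost}(S,C')=\operatorname{cost}(S,C)$.

If the probe of $v$ was deleted, then the distance from $(4Li,v)$ to $C'$ is at least
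$$\min\{2L,\sqrt{L^2-L+1}\}\ge\lambda+\tfrac12 .$$
The cost of that data point has therefore grown by at least $z\lambda^{z-1}/2=16\varepsilon\lambda^z$. No cost has decreased, so
$$\operatorname{cost}(D,C')\ge\operatorname{cost}(D,C)+8\varepsilon M\lambda^z\ge(1+4\varepsilon)\operatorname{cost}(D,C).$$
The coreset property for $C$ and $C'$ now gives $(1-\varepsilon)(1+4\varepsilon)\le1+\varepsilon$, which is false for $0<\varepsilon<1/2$. ∎
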